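\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\Acc}{\mathrm{Acc}}

\title{\LARGE\bf A Short Proof for Model-Free Reinforcement Learning\\
in Stochastic Rabin Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Bozkurt, Wang, Zavlanos and Pajic that turns a Rabin
pair in a stochastic game into a discounted reward objective, and we give it a
short proof. The discounted value is the probability that a randomly marked
step of the path is at an accepting state. One geometric series shows that,
with high probability, this step decides whether the whole path is accepted.
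This proves the theorem with an explicit error bound. We then derive their
guarantee for minimax-Q learning with any number of Rabin pairs, without
assuming the memoryless determinacy theorem used in the original proof.
\end{abstract}

\section{Introduction}

Reinforcement learning (RL) optimizes discounted rewards, while control tasks
are often given in linear temporal logic (LTL). To apply RL to such a task, one
needs rewards whose optimal strategies also maximize the probability of
completing it. Bozkurt, Wang, Zavlanos and Pajic~\cite{bwzp} designed such
rewards for turn-based stochastic games. Their key result
\cite[Thm.~1]{bwzp} is that, when three discount factors tend to $1$ at
separated rates, the expected return tends to the probability of satisfying a
Rabin pair. From it they derive a guarantee for minimax-Q learning
\cite[Thm.~3]{bwzp}.

Limits of this kind go back to de Alfaro, Henzinger and Majumdar~\cite{dahm}.
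Gimbert and Zielonka~\cite{gz} showed that discounted-optimal strategies are
optimal in a class of limit games that includes parity games. They use discount
factors that are rational functions of a parameter, and a separate memoryless
determinacy theorem. Hahn et al.~\cite{hahn} gave a closely related reduction
from stochastic parity games to reachability games for use in RL.

The proof in~\cite{bwzp} has two phases. It first finds the limiting value in
each of three kinds of bottom components of a Markov chain. It then bounds,
from above and from below, the effect of the steps before such a component is
entered. This takes a lemma on path returns and four hitting-time estimates,
each using Jensen's inequality. The extension to parity
conditions~\cite{tac} follows the same plan. Berthon, Katoen and
Zhou~\cite{bkz} obtain explicit bounds for the two phases by comparison with
worst-case chains.

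In this work, we replace both phases with one estimate. We read the discount as
a probability of marking a step, and bound the probability that the first mark
falls on a given state. The same bound covers transient states and states that
are outranked within their component. Any other state, if it carries the first
mark, decides acceptance. We then use the limit theorem a second time to handle
opponents with unbounded memory, for which \cite{bwzp} cites memoryless
determinacy.

The theorems are those of~\cite{bwzp}, and our contribution is the proof. Its
tools are classical. Reading discounting as random stopping is due to
Shapley~\cite{shapley} and is used for parity conditions
in~\cite{gz,cf,hahn,bkz}. Taking limits along discounted-optimal strategies
goes back to~\cite{blackwell,ll}. Combining a submartingale of values with an
analysis of the tail of the play is standard in stochastic games (e.g.,
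\cite{cjh,gh}).

\section{Preliminaries and Problem Statement}

\subsection{Turn-Based Stochastic Games}

A game $\G$ has a finite state set $S$, divided into controller states $S_\mu$
and environment states $S_\nu$, and an initial state $s_0$. At $s$, the owner
picks an action $a$ from a finite nonempty set $A(s)$, and the game moves to
$s'$ with probability $P(s,a,s')$.

A \emph{strategy} maps the sequence of states seen so far to a distribution
over the available actions. It is \emph{pure} if it does not randomize, and
\emph{memoryless} if it depends only on the current state. A controller
strategy $\mu$, an environment strategy $\nu$ and a starting state determine a
random path $\sigma=\sigma[0]\sigma[1]\dots$. We write $\Inf(\sigma)$ for the
set of states that $\sigma$ visits infinitely often.

A memoryless pair $(\mu,\nu)$ induces a Markov chain (MC) on $S$ with matrix
$P_{\mu,\nu}$. A \emph{bottom strongly connected component} (BSCC) of an MC is
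a strongly connected set of states that no transition leaves. An \emph{end
component} of $\G$ is a nonempty set $E$ of state-action pairs whose
transitions stay within the states of $E$ and strongly connect them.

\begin{fact}[{\cite{dealfaro}, \cite[Ch.~10]{bk}}]\label{fact:ec}
Under any strategy pair, the state-action pairs used infinitely often almost
surely form an end component. In a finite MC, $\Inf(\sigma)$ is almost surely a
BSCC.
\end{fact}

This holds because a pair used infinitely often almost surely leads to each of
its successors infinitely often.

\subsection{LTL and Rabin Conditions}

For $B,C\subseteq S$, a path satisfies
$\varphi_{B,C}=\square\lozenge B\wedge\neg\square\lozenge C$ if $\Inf(\sigma)$
meets $B$ and misses $C$. Replacing $B$ by $B\setminus C$ does not change this
condition, so we take $B$ and $C$ to be disjoint. A \emph{Rabin($k$) game} has
$k$ such pairs and the objective
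$\varphi_\Acc=\bigvee_{j=1}^k\varphi_{B_j,C_j}$. An LTL objective takes this
form in the product of the game with a deterministic Rabin
automaton~\cite{bk}. The results of~\cite{bwzp} are stated for Rabin games, and
we work with these directly.

We write $\Pr_{\mu,\nu}(s\models\varphi)$ for the probability that the path
from $s$ satisfies $\varphi$, with $\G$ in place of $s$ when $s=s_0$. We set
$\Pr_*=\sup_\mu\inf_\nu\Pr_{\mu,\nu}$, where $\mu$ and $\nu$ range over pure
strategies with arbitrary memory.

\subsection{Discounted Games and Minimax-Q}

Given rewards $R:S\to\mathbb{R}$ and discounts $\Gamma:S\to(0,1)$, the
\emph{return} of a path is
\begin{equation}\label{eq:return}
G(\sigma)=\sum_{t=0}^\infty R(\sigma[t])\prod_{i=0}^{t-1}\Gamma(\sigma[i]).
\end{equation}
Its expectation from $s$ is the \emph{value} $v_{\mu,\nu}(s)$. For a table $Q$
indexed by state-action pairs, let $V_Q(s)$ be $\max_aQ(s,a)$ on $S_\mu$ and
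$\min_aQ(s,a)$ on $S_\nu$. A pure memoryless strategy is \emph{greedy} for $Q$
if its actions attain $V_Q$. The map
\[
(FQ)(s,a)=R(s)+\Gamma(s)\sum\nolimits_{s'}P(s,a,s')V_Q(s')
\]
is a contraction in the maximum norm. Let $Q_*$ be its fixed point and
$v_*=V_{Q_*}$. If $\mu,\nu$ are greedy for $Q_*$ and $\mu',\nu'$ are
memoryless, then
\begin{equation}\label{eq:saddle}
v_{\mu',\nu}\le v_*\le v_{\mu,\nu'},
\quad\text{and hence}\quad v_*=v_{\mu,\nu}.
\end{equation}
To see this, iterate the pointwise inequalities
$R+\Gamma P_{\mu',\nu}v_*\le v_*\le R+\Gamma P_{\mu,\nu'}v_*$.

In each step, \emph{minimax-Q}~\cite{littman} selects a pair $(s,a)$ and a rate
$\alpha\in[0,1]$, samples $s'\sim P(s,a,\cdot)$, and sets
\[
Q(s,a)\leftarrow(1-\alpha)Q(s,a)+\alpha\big(R(s)+\Gamma(s)V_Q(s')\big).
\]
We assume the usual conditions: almost surely, the rates used at each pair
satisfy $\sum\alpha=\infty$ and $\sum\alpha^2<\infty$. Under these conditions,
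asynchronous stochastic approximation of a maximum-norm contraction converges
almost surely to its fixed point, provided the noise has conditional mean zero
and conditional variance $O(1+\|Q\|^2)$ \cite{tsitsiklis},
\cite[Prop.~4.4]{ndp}. The update above is of this form for $F$, which gives
the following standard fact, also used in~\cite{bwzp}.

\begin{fact}\label{fact:q}
The minimax-Q table converges to $Q_*$ almost surely.
\end{fact}

\subsection{Problem Formulation}

For a pair $(C,B)$, the scheme of~\cite{bwzp} is
\begin{equation}\label{eq:scheme}
\big(R(s),\Gamma(s)\big)=
\begin{cases}
(1-\gamma_B,\ \gamma_B) & \text{if } s\in B,\\
(0,\ \gamma_C) & \text{if } s\in C,\\
(0,\ \gamma) & \text{otherwise.}
\end{cases}
\end{equation}
Here $\gamma_B$ and $\gamma_C$ are any functions of $\gamma$ such that
$0<\gamma_C<\gamma_B<\gamma<1$ and, as $\gamma\to1^-$,
\begin{equation}\label{eq:delta}
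\delta:=\max\Big\{\frac{1-\gamma}{1-\gamma_B},\
\frac{1-\gamma_B}{1-\gamma_C},\ 1-\gamma_C\Big\}\to0.
\end{equation}
A superscript $\gamma$ indicates a quantity computed with this scheme.

\begin{problem}
Show that the values under \eqref{eq:scheme} tend to the probabilities of
satisfying $\varphi_{B,C}$, and deduce a worst-case guarantee for the
strategies that minimax-Q learns.
\end{problem}

\section{Learning for Stochastic Rabin Games}

We begin with a single Rabin pair, for which we prove the limit theorem and the
optimality of greedy strategies. We then pass to $k$ pairs and conclude with
the learning guarantee.

\subsection{From One Rabin Pair to Discounted Rewards}

The following is \cite[Thm.~1]{bwzp}, with an error bound added.

\begin{theorem}\label{thm:limit}
Let $(\mu,\nu)$ be a memoryless, possibly randomized, strategy pair in a
Rabin($1$) game with $n$ states. Let $p$ be the smallest positive entry of
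$P_{\mu,\nu}$. Then, for every state $s$,
\[
\big|v^\gamma_{\mu,\nu}(s)-\Pr\nolimits_{\mu,\nu}(s\models\varphi_{B,C})\big|
\le n\delta/p^n.
\]
In particular,
$v^\gamma_{\mu,\nu}(s)\to\Pr_{\mu,\nu}(s\models\varphi_{B,C})$ as
$\gamma\to1^-$.
\end{theorem}

As in~\cite{bwzp}, the statement concerns the induced finite MC. Finite-memory
strategies are covered by including the memory in the state.

Before the proof, we introduce the marks and state our one estimate. Let
$\lambda=1-\Gamma$. It is largest on $C$, next largest on $B$, and smallest
elsewhere. By \eqref{eq:delta}, for all states $x,y$,
\begin{equation}\label{eq:gap}
\lambda(x)\le\delta,\qquad
\lambda(x)<\lambda(y)\ \Rightarrow\ \lambda(x)\le\delta\lambda(y).
\end{equation}
Given the infinite path $\sigma$, mark each time $t$ independently with
probability $\lambda(\sigma[t])$. The first marked time $\tau$ is almost surely
finite, since $\lambda\ge1-\gamma$. The $t$-th term of \eqref{eq:return} is the
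probability, given $\sigma$, that $\tau=t$ and $\sigma[t]\in B$. Hence, with
$\Pr_s$ denoting the law of the marked path from $s$,
\begin{equation}\label{eq:mark}
v^\gamma_{\mu,\nu}(s)=\Pr\nolimits_s(\sigma[\tau]\in B).
\end{equation}
Call a state \emph{dominant} if it lies in a BSCC and maximizes $\lambda$ over
that BSCC.

\begin{lemma}\label{lem:mark}
If $x$ is not dominant, then $\Pr_s(\sigma[\tau]=x)\le\delta/p^n$ for every
$s$.
\end{lemma}

\begin{proof}
Since $x$ is not dominant, it can reach a state $y$ that either cannot reach
$x$ or has $\lambda(y)>\lambda(x)$. Let $r$ be the probability that the path
from $x$ returns to $x$ at some time $1\le t\le\tau$. With probability at least
$p^n$, this path begins with a fixed shortest route to $y$, which does not
revisit $x$. Such a return is then impossible in the first case. In the second
case, it is impossible if the time of arrival at $y$ is marked, which has
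probability $\lambda(y)$. In both cases, \eqref{eq:gap} gives
$1-r\ge p^n\lambda(x)/\delta$.

By the strong Markov property, $\tau$ is the time of the $(m+1)$-th visit to
$x$ with probability at most $r^m\lambda(x)$. Summing over $m\ge0$ gives
$\Pr_s(\sigma[\tau]=x)\le\lambda(x)/(1-r)\le\delta/p^n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
By Lemma~\ref{lem:mark}, $\sigma[\tau]$ is dominant except with probability at
most $n\delta/p^n$. When it is dominant, its BSCC is almost surely
$\Inf(\sigma)$ by Fact~\ref{fact:ec}, so it maximizes $\lambda$ over
$\Inf(\sigma)$. Such a maximizer lies in $B$ exactly when $\Inf(\sigma)$ meets
$B$ and misses $C$. Thus the events $\sigma[\tau]\in B$ and
$\sigma\models\varphi_{B,C}$ differ with probability at most $n\delta/p^n$, and
\eqref{eq:mark} gives the claim.
\end{proof}

The same proof applies to a parity condition with colors
$c\in\{0,\dots,\kappa-1\}$, where a path is accepted if the largest color in
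$\Inf(\sigma)$ is odd. Take $\lambda=\delta^{\kappa-c}$, let $B$ be the set of
odd-colored states, and give the reward $\lambda$ on $B$. This yields
\cite[Thm.~1]{tac} with the same error bound.

We next show that Theorem~\ref{thm:limit} also controls opponents with
arbitrary memory. The reason is that the long-run behavior of any opponent can
be imitated by a randomized memoryless one.

\begin{theorem}\label{thm:opt}
For every Rabin($1$) game there is $\gamma'<1$ with the following property. If
$\gamma'<\gamma<1$ and the controller strategy $\mu$ is greedy for
$Q^\gamma_*$, then
\[
\Pr\nolimits_{\mu,\nu'}(s\models\varphi_{B,C})\ge
\Pr\nolimits_*(s\models\varphi_{B,C})
\]
for all states $s$ and all environment strategies $\nu'$.
\end{theorem}

\begin{proof}
Write $\varphi=\varphi_{B,C}$. There are finitely many pure memoryless pairs.
We can therefore choose $\gamma'$ so that any pair $(\mu,\nu)$ that is greedy
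for some $\gamma>\gamma'$ is greedy along a sequence $\gamma_m\to1$. Fix such a
pair. By \eqref{eq:saddle} and Theorem~\ref{thm:limit}, the limit
$u=\lim_m v_*^{\gamma_m}$ exists and takes values in $[0,1]$.

Let $\nu'$ be arbitrary, and let $\sigma$ be the path from $s$ under
$(\mu,\nu')$. Every pair $(x,a)$ that can be used satisfies
$v_*^{\gamma_m}(x)\le Q_*^{\gamma_m}(x,a)$. Since $R\to0$ and $\Gamma\to1$, in
the limit $u(x)\le\sum_yP(x,a,y)u(y)$. Hence
\begin{equation}\label{eq:sub}
u(s)\le\mathbb{E}\big[u(\sigma[t])\big]\quad\text{for all } t.
\end{equation}

By Fact~\ref{fact:ec}, the pairs used infinitely often almost surely form an
end component $E$, with state set $T=\Inf(\sigma)$. Let $\nu_E$ be a memoryless
strategy that, on $T\cap S_\nu$, chooses uniformly among the actions of $E$.
Then $T$ is a BSCC under $(\mu,\nu_E)$. If $\sigma$ violates $\varphi$, so does
almost every path of that MC starting in $T$. In that case, \eqref{eq:saddle}
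and Theorem~\ref{thm:limit} give
\[
u(x)\le\lim_m v^{\gamma_m}_{\mu,\nu_E}(x)=0\quad\text{for all } x\in T.
\]
Thus $\limsup_t u(\sigma[t])\le\mathbf{1}[\sigma\models\varphi]$ almost surely.
By \eqref{eq:sub} and Fatou's lemma,
$u(s)\le\Pr_{\mu,\nu'}(s\models\varphi)$.

Now exchange the players and replace $u,\varphi$ by $1-u,\neg\varphi$. The same
argument, with the other inequality in \eqref{eq:saddle}, gives
$\Pr_{\mu',\nu}(s\models\varphi)\le u(s)$ for every $\mu'$. Therefore
$\Pr_*(s\models\varphi)\le u(s)\le\Pr_{\mu,\nu'}(s\models\varphi)$.
\end{proof}

\subsection{From $k$ Rabin Pairs to One}

For $k$ pairs, \cite{bwzp} lets the controller choose which pair to pursue.

\begin{definition}[$k$-copy game~\cite{bwzp}]
For a Rabin($k$) game $\G$, the game $\G^\star$ consists of $k$ copies of $\G$,
with states $\langle s,i\rangle$ and initial state $\langle s_0,1\rangle$. At
each controller state $\langle s,i\rangle$ and for each $j\le k$, an extra
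\emph{switch} action $\varepsilon_j$ leads through a one-action dummy state to
$\langle s,j\rangle$. The objective is
$\varphi^\star=\varphi_{B^\star,C^\star}$, where
$B^\star=\{\langle s,i\rangle:s\in B_i\}$, and $C^\star$ consists of
$\{\langle s,i\rangle:s\in C_i\}$ and all dummy states.
\end{definition}

The argument in~\cite{bwzp} tacitly assumes that the controller always gets a
chance to switch. We make this explicit: $\G$ is to be presented so that
\emph{every cycle contains a controller state}. Any game can be put in this
form by inserting, before each environment state, a one-action controller state
that belongs to the same sets $B_i$ and $C_i$. This requires no knowledge of
$P$ and changes neither side of \eqref{eq:bound} below.
Example~\ref{ex:switch} shows that the step cannot be omitted.

A pure memoryless controller strategy $\mu^\star$ in $\G^\star$ \emph{induces}
a strategy $\mu$ in $\G$ whose memory is the index of the current copy. At a
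controller state, $\mu$ carries out the switches of $\mu^\star$ in its memory
until $\mu^\star$ names an ordinary action, and then plays that action. If the
switches cycle, it plays a fixed arbitrary action.

Let $W^{(j)}=\{s:\Pr_*(s\models\varphi_{B_j,C_j})=1\}$ and
$W=\bigcup_jW^{(j)}$, and let $\lozenge W$ be the event that the path visits
$W$. The next lemma is \cite[Cor.~1]{bwzp}.

\begin{lemma}\label{lem:copy}
Suppose that $\mu^\star$ achieves at least
$\Pr_*(\G^\star\models\varphi^\star)$ against every environment strategy in
$\G^\star$. Then the induced strategy $\mu$ satisfies, for every $\nu$,
\begin{equation}\label{eq:bound}
\Pr\nolimits_{\mu,\nu}(\G\models\varphi_\Acc)\ge
\Pr\nolimits_*(\G\models\lozenge W).
\end{equation}
\end{lemma}

\begin{proof}
We show that $\Pr_*(\G^\star\models\varphi^\star)$ lies between the two sides.
Project paths of $\G^\star$ to $\G$ by erasing switches and copy indices.

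Given $\nu$, let the environment in $\G^\star$ apply $\nu$ to the projected
history. Against $\mu^\star$, the projected path evolves as under $(\mu,\nu)$
unless the switches cycle, in which case $\varphi^\star$ fails. A path that
satisfies $\varphi^\star$ switches finitely often, so it ends in one copy $j$,
and its projection satisfies $\varphi_{B_j,C_j}$. Hence
$\Pr_{\mu,\nu}(\G\models\varphi_\Acc)\ge\Pr_*(\G^\star\models\varphi^\star)$.

Next, given a pure controller strategy $\rho$ in $\G$, define $\rho^\star$ as
follows. It plays $\rho$ until the projected path first enters $W$, and takes
the least $j$ such that the current state is in $W^{(j)}$. From then on, it
follows a pure strategy that satisfies $\varphi_{B_j,C_j}$ almost surely, which
exists by Theorem~\ref{thm:opt}, inserting one switch $\varepsilon_j$ at the
first controller state. The projected history determines this switch, so every
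pure opponent of $\rho^\star$ acts as some pure $\nu$ in $\G$. Against that
opponent, $\varphi^\star$ holds with probability at least
$\Pr_{\rho,\nu}(\G\models\lozenge W)$. Taking the infimum over opponents and
the supremum over $\rho$ gives
$\Pr_*(\G^\star\models\varphi^\star)\ge\Pr_*(\G\models\lozenge W)$.
\end{proof}

\begin{example}\label{ex:switch}
Let $s_0$ be a controller state, and let $x_1,x_2,z$ be absorbing environment
states, with $B_i=\{x_i\}$ and $C_i=\varnothing$ for $i=1,2$. Action $a$ leads
to $x_1$ or $x_2$ with probability $1/2$ each. Action $b$ leads to $x_1$ with
probability $3/4$ and to $z$ otherwise. Then $\Pr_*(\G\models\lozenge W)=1$. If
no controller states are inserted, the copy must be chosen at $s_0$. The
optimal strategy in $\G^\star$ then plays $b$ and achieves only $3/4$ in $\G$.
\end{example}

\subsection{Controller Synthesis via Minimax-Q}

The learning guarantee \cite[Thm.~3]{bwzp} now follows.

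\begin{theorem}\label{thm:main}
For every Rabin($k$) game $\G$ there is $\gamma'<1$ such that the following
holds for all $\gamma\in(\gamma',1)$. Run minimax-Q on $\G^\star$ with the
scheme \eqref{eq:scheme}. Almost surely, from some step on, every controller
strategy that is greedy for the current table induces a strategy $\mu$ that
satisfies \eqref{eq:bound} for every environment strategy $\nu$.
\end{theorem}

\begin{proof}
Take $\gamma'$ from Theorem~\ref{thm:opt} applied to $\G^\star$. By
Fact~\ref{fact:q}, the table converges to $Q^\gamma_*$ almost surely. It has
finitely many entries, so it eventually preserves every strict inequality
between entries of $Q^\gamma_*$. From then on, its greedy strategies are greedy
for $Q^\gamma_*$, and Theorem~\ref{thm:opt} and Lemma~\ref{lem:copy} apply.
\end{proof}

For $k=1$, no copies or inserted states are needed. The same proof, run on $\G$
itself, shows that the learned strategies attain the optimal worst-case
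probability $\Pr_*(\G\models\varphi_{B,C})$.

\section{Conclusions}

We proved the limit theorem of~\cite{bwzp} from one observation: with high
probability, the first marked state is dominant, and a dominant state decides
acceptance. The proof gives an explicit error bound and extends to parity
conditions. Applied to end components, the theorem also shows that greedy
strategies are optimal against all opponents. As a result, the learning
guarantee needs only elementary probability and the convergence of minimax-Q.

\end{document}
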